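# Superexpressive networks with an integer weight and Kolmogorov widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with activations $\{\sigma,\lfloor\cdot\rfloor\}$ that encode the target function in one integer multiplier $|q|\le Q$ are considered, and the range $Q$ is minimized over all activations $\sigma$. For classes with Kolmogorov widths of order $m^{-\alpha}$, $\alpha>1/2$, uniform $\varepsilon$-approximation requires exactly $\log Q\asymp\varepsilon^{-1/\alpha}\log(1/\varepsilon)$, however small the entropy of the class is. The threshold $1/2$ is sharp. The order of $\log Q$ is found for Sobolev and Besov balls with $s>d/p$, and its exact asymptotics for Hölder balls. It is also shown that, for a suitable $\sigma$, least squares over all $q\in\mathbb Z$ adapts to unknown smoothness.

**Introduction.** A superexpressive network approximates continuous functions on $[0,1]^d$ to any accuracy without changing its architecture, so all information about the target is kept in the weights. Building on a construction of Yarotsky [Y], Beknazaryan [B] stored this information in a single integer $q$, using the networks
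$$Z_q(\mathbf x)=2K\phi\big(q\,\sigma(k_M+g_M(\mathbf x))\big)-K,\qquad \phi(t)=t-\lfloor t\rfloor .\tag{1}$$
Here $K,M\in\mathbb N$, the function $g_M(\mathbf x)=1+\sum_{k=1}^d(M+1)^{k-1}\lfloor Mx_k\rfloor$ numbers the $N=(M+1)^d$ cells of a grid, and $k_M=N(N-1)/2$. In [B] the values of $\sigma$ are fractional powers of $2$, chosen to make the range $|q|\le Q$ in Kronecker's theorem small. For $\beta$-Hölder functions this gives $\log Q=O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$.

We ask how small the range can be if $\sigma$ is chosen freely. Counting the networks shows that $\log(2Q+1)$ is at least the metric entropy of the class, and one might expect an arbitrary activation to attain this bound. We show that the range is governed instead by the dimension needed for *linear* approximation, provided that the Kolmogorov widths decay faster than $m^{-1/2}$ by a power (Theorem 1). The difference can be exponential. The functions $\frac12(x-t)_+$, $t\in[0,1]$, have entropy of order $\log(1/\varepsilon)$, but with any activation they require integers of length at least of order $\varepsilon^{-2/3}\log(1/\varepsilon)$. Below the threshold $1/2$, reduction modulo one can beat every linear method by a power of $\varepsilon$ (Theorem 2). For Hölder classes this never happens: the logarithmic factor of [B] is necessary, and we find the sharp constant (Theorem 3).

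Other fixed architectures have been studied since [B]. Fan, Li, Wang and Wang [FLWW] give explicit weight bounds for Hölder classes of any smoothness. For $\beta\le1$, Li, Shen, Yang and Zhang [LSYZ] attain the entropy order $\varepsilon^{-d/\beta}$ in $L_p$, and Cheng, Wang and Wang [CWW] attain it in the uniform norm. Both decode differences of neighbouring values, and their lower bounds are of the entropy order. Our lower bounds exceed that order, so no change of activation in (1) can replace such a decoder. They remain valid if $\sigma(k_M+g_M(\mathbf x))$ is replaced by the output of any network, of any size, that does not depend on the target.

**Two converses of Kronecker's Theorem.** Kronecker's theorem produces an integer $q$ with prescribed fractional parts. This part gives two ways of showing that $q$ must be large. The numbers $d$ and $K$ are fixed throughout. Implied constants may depend on them and on the class of functions.

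A *step function* is a function on $[0,1]^d$ that depends only on $(\lfloor Mx_1\rfloor,\dots,\lfloor Mx_d\rfloor)$ for some $M$. The networks (1) are exactly the functions
$$Z_q=2K\phi(qh)-K$$
with $h$ a step function. Different values of $M$ use disjoint sets of arguments of $\sigma$, and $M$ can be replaced by any of its multiples. Hence one activation, depending only on $d$, realizes all step functions with rational values. It serves for all our upper bounds. The number $M$ does not depend on the target, and we do not count its size.

**Definition 1.** For a uniformly bounded set $\mathcal F$ of functions on $[0,1]^d$, let $Q(\mathcal F,\varepsilon)$ be the least $Q\in\mathbb N$ for which there is a step function $h$ with
$$\sup_{f\in\mathcal F}\ \min_{q\in\mathbb Z,\ |q|\le Q}\|Z_q-f\|_\infty\le\varepsilon .$$

**Definition 2.** The Kolmogorov widths of $\mathcal F$ are
$$d_m(\mathcal F)=\inf_V\ \sup_{f\in\mathcal F}\ \inf_{v\in V}\|f-v\|_\infty,$$
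where $V$ runs over linear spaces of bounded functions with $\dim V\le m$. We call $\mathcal F$ *admissible* if it is relatively compact in $C([0,1]^d)$ and $\sup_{f\in\mathcal F}\|f\|_\infty<K$.

For admissible classes these are also the widths in $C$ and in $L_\infty$. Indeed, sampling or local averaging on a fine grid, followed by multilinear interpolation, has norm one and tends to the identity uniformly on $\mathcal F$.

The first lemma uses the principle that a small integer determinant vanishes. This principle is familiar from the simplex lemma of Diophantine approximation and from the method of Bombieri and Pila [BP]. Here the smallness comes from the widths.

**Lemma 1.** *If $1\le k<r$ are integers and $d_{r+1}(\mathcal F)>\varepsilon$, then*
$$Q(\mathcal F,\varepsilon)\ge (r+2)^{-2}\,r^{-r/2}\Big(\frac{K}{2d_k(\mathcal F)}\Big)^{r-k}.$$

*Proof.* Take $h$ and $Q$ as in Definition 1. Let $A$ be the set of $|q|\le Q$ for which $Z_q$ is within $\varepsilon$ of some element of $\mathcal F$. Since $d_{r+1}(\mathcal F)>\varepsilon$, the functions $Z_q$, $q\in A$, span a space of dimension at least $r+2$. So do the vectors $(Z_q(\mathbf x))_{q\in A}$, $\mathbf x\in[0,1]^d$. We can therefore choose $\mathbf x_1,\dots,\mathbf x_r$ such that the rows
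$$(1)_{q\in A},\quad (q)_{q\in A},\quad (Z_q(\mathbf x_1))_{q\in A},\ \dots,\ (Z_q(\mathbf x_r))_{q\in A}$$
are linearly independent. Let $D$ be a nonzero minor of order $r+2$. As
$$Z_q(\mathbf x_i)=2Kh(\mathbf x_i)\,q-K-2K\lfloor qh(\mathbf x_i)\rfloor,$$
subtracting multiples of the first two rows shows that $D\in(2K)^r\mathbb Z$. Laplace expansion along these two rows then gives
$$(2K)^r\le|D|\le(r+2)^2Q\,|\det U|\tag{2}$$
for some $r\times r$ matrix $U=(Z_{q_j}(\mathbf x_i))$ with all $q_j\in A$.

Put $\delta=2d_k(\mathcal F)$. Since $\delta>d_k(\mathcal F)+\varepsilon$, the matrix $U$ is entrywise within $\delta$ of a matrix of rank at most $k$. Its entries are bounded by $K$. By the Eckart–Young theorem, its singular values $s_1\ge\dots\ge s_r$ satisfy
$$\sum_{j\le k}s_j^2\le r^2K^2,\qquad\sum_{j>k}s_j^2\le r^2\delta^2.$$
The inequality of arithmetic and geometric means and the bound $(\frac rk)^k(\frac r{r-k})^{r-k}\le2^r$ give
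$$|\det U|\le\Big(\frac{r^2K^2}{k}\Big)^{k/2}\Big(\frac{r^2\delta^2}{r-k}\Big)^{(r-k)/2}\le(2r)^{r/2}K^k\delta^{r-k}.$$
Substituting this in (2) proves the lemma. $\square$

The second lemma rests on the observation that an orbit which covers a small cube soon covers the whole torus.

**Lemma 2.** *Let $0<\varepsilon<\delta<K$. Suppose there are points $\mathbf x_1,\dots,\mathbf x_N$ such that every vector in $[-\delta,\delta]^N$ equals $(f(\mathbf x_i))_{i\le N}$ for some $f\in\mathcal F$. Then*
$$Q(\mathcal F,\varepsilon)\ge\frac{\delta^2}{9K^2}\Big(\frac{K(\delta-\varepsilon)}{2\delta^2}\Big)^N.$$

*Proof.* Take $h$ and $Q$ as in Definition 1 and put $\boldsymbol\theta=(h(\mathbf x_i))_{i\le N}$. Write $\|\mathbf y\|_{\mathbb T}$ for the sup-norm distance from $\mathbf y$ to $\mathbb Z^N$.

Let $j\in\mathbb N$ and $|\mathbf y|_\infty\le j\delta/K$. Then $K\mathbf y/j\in[-\delta,\delta]^N$, so some $|q|\le Q$ satisfies $|2K\phi(q\theta_i)-K-Ky_i/j|\le\varepsilon$ for all $i$. Multiplying by $j/K$, we obtain
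$$\|\mathbf y\|_{\mathbb T}\le\frac{j\delta}K\quad\Longrightarrow\quad\|\mathbf y-2jq\boldsymbol\theta\|_{\mathbb T}\le\frac{j\varepsilon}K\ \text{ for some }|q|\le Q.$$
The hypothesis holds for every $\mathbf y$ when $j=j_0:=\lceil K/(2\delta)\rceil$. Moreover, $j\varepsilon\le(j-1)\delta$ as long as $j\ge\delta/(\delta-\varepsilon)$.

Apply the implication for $j=j_0,j_0-1,\dots$ until the last condition fails. This shows that every point of $\mathbb R^N/\mathbb Z^N$ is within $\rho=\delta^2/(K(\delta-\varepsilon))$ of a point $q'\boldsymbol\theta$, where $q'\in\mathbb Z$ and
$$|q'|\le j_0(j_0+1)Q\le4K^2Q/\delta^2.$$
Comparing volumes gives $9K^2Q\delta^{-2}(2\rho)^N\ge1$. $\square$

Neither proof used that $h$ is a step function.

**Activation selection and approximation.** Our upper bounds use digit extraction, as in [SYZ] and [CWW]. For an integer $B\ge2$ and reals $c_0,\dots,c_r$, the integer $q=\sum_{i=0}^r\lfloor B\phi(c_i)\rfloor B^i$ lies in $[0,B^{r+1})$ and satisfies
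$$|\phi(qB^{-i-1})-\phi(c_i)|<1/B,\qquad i=0,\dots,r,\tag{3}$$
because the two fractional parts have the same first digit in base $B$.

**Lemma 3.** *Let $\psi_1,\dots,\psi_r$ be integer-valued step functions with $\|\psi_i\|_\infty\le L$, where $L\ge1$. Suppose that each $f\in\mathcal F$ satisfies $\|f\|_\infty\le K-2\varepsilon$ and*
$$\Big\|f-2K\Big(\nu+\sum_{i=1}^rc_i\psi_i\Big)\Big\|_\infty\le\frac\varepsilon2$$
*for some reals $c_i$ and some integer-valued function $\nu$, which may depend on $f$. Then*
$$Q(\mathcal F,\varepsilon)\le\lceil4K(r+1)L/\varepsilon\rceil^{r+1}.$$

*Proof.* Put $\psi_0=1$, $c_0=1/2$, $B=\lceil4K(r+1)L/\varepsilon\rceil$ and $h=\sum_{i=0}^rB^{-i-1}\psi_i$. Choose $q$ as in (3). Since the $\psi_i$ are integer-valued, at every point the distance modulo one between $qh$ and $(f+K)/(2K)$ is at most
$$\frac{(r+1)L}B+\frac{\varepsilon}{4K}\le\frac{\varepsilon}{2K}.$$
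The values of $(f+K)/(2K)$ lie in $[\varepsilon/K,1-\varepsilon/K]$, so the same bound holds for $|\phi(qh)-(f+K)/(2K)|$. $\square$

**Theorem 1.** *Let $\mathcal F$ be admissible and $d_m(\mathcal F)\asymp m^{-\alpha}$. If $\alpha>1/2$, then*
$$\log Q(\mathcal F,\varepsilon)\asymp\varepsilon^{-1/\alpha}\log(1/\varepsilon),\qquad\varepsilon\to0.$$
*The upper bound holds for every $\alpha>0$.*

*Proof.* Choose $m\asymp\varepsilon^{-1/\alpha}$ with $d_m(\mathcal F)<\varepsilon/4$. Apply the map $v\mapsto v(\lfloor M\mathbf x\rfloor/M)$, with $M$ large, to a nearly optimal space. By equicontinuity, we get a space $V$ of step functions, of dimension $r\le m$, that approximates $\mathcal F$ within $\varepsilon/4$.

By Auerbach's lemma, $V$ has a basis with $\|e_i\|_\infty=1$ such that $|a_i|\le\|v\|_\infty$ whenever $v=\sum a_ie_i$. For small $\varepsilon$ the approximants $v$ satisfy $\|v\|_\infty\le K$. With $L=\lceil4Km/\varepsilon\rceil$ and $\psi_i=\lfloor Le_i\rfloor$ we then have
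$$\Big\|v-\sum_i a_i\psi_i/L\Big\|_\infty\le\varepsilon/4.$$
Lemma 3 with $\nu=0$ gives $\log Q(\mathcal F,\varepsilon)=O(m\log(m/\varepsilon))$.

For the lower bound, fix $\theta\in(0,1)$ with $\alpha(1-\theta)>1/2$. Choose $r\asymp\varepsilon^{-1/\alpha}$ with $d_{r+1}(\mathcal F)>\varepsilon$, and put $k=\lceil\theta r\rceil$. Lemma 1 gives
$$\log Q(\mathcal F,\varepsilon)\ge\big(\alpha(1-\theta)-\tfrac12\big)r\log r-O(r).\qquad\square$$

The threshold $1/2$ came from the factor $r^{r/2}$ in the determinant bound. It is nevertheless the true threshold, even for convex classes. To show this we use the free function $\nu$ in Lemma 3. The underlying fact is that a small dyadic multiple of a parity function is a polynomial of low degree modulo one. This is known from the theory of torus polynomials ([BHLR]; see also [OM]).

**Theorem 2.** *(a) Let $\mathcal F$ be admissible and convex, with $0\in\mathcal F$ and $d_m(\mathcal F)\asymp m^{-\alpha}$, $0<\alpha\le1/2$. Then $\log Q(\mathcal F,\varepsilon)\ge\varepsilon^{-2+o(1)}$. In particular, $\log Q(\mathcal F,\varepsilon)=\varepsilon^{-1/\alpha+o(1)}$ if $\alpha=1/2$.*

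*(b) For every $0<\alpha<1/2$ there is an admissible, convex and symmetric class $\mathcal W$ with $d_m(\mathcal W)\asymp m^{-\alpha}$ and*
$$\log Q(\mathcal W,\varepsilon)=O(\varepsilon^{-\gamma})\quad\text{for some}\quad\gamma<\min\Big\{\frac1\alpha,\ 3\log_2\frac1\alpha\Big\}.$$

*Proof.* (a) Fix $0<\gamma<2$ and $0<\theta<1-\gamma/2$. Put $r=\lfloor\varepsilon^{-\gamma}\rfloor$, $k=\lceil\theta r\rceil$ and $t=2\varepsilon/d_{r+1}(\mathcal F)$. Since $\alpha\gamma<1$, for small $\varepsilon$ we have $t\le1$ and $t\mathcal F\subset\mathcal F$. Also $d_{r+1}(t\mathcal F)=2\varepsilon$ and $d_k(t\mathcal F)=O(\varepsilon)$. Lemma 1 applied to $t\mathcal F$ gives
$$\log Q(\mathcal F,\varepsilon)\ge(1-\theta-\gamma/2-o(1))\,r\log(1/\varepsilon).$$
As $\gamma<2$ was arbitrary, the lower bound follows. For $\alpha=1/2$, Theorem 1 gives the matching upper bound.

(b) For $l\ge1$ let $\mathbf b=\mathbf b(\mathbf x)\in\{0,1\}^l$ be the first $l$ binary digits of $\phi(x_1)$, and let $t_l(\mathbf x)=|\sin(2^l\pi x_1)|$. The functions $w_{l,\mathbf a}=(-1)^{\mathbf a\cdot\mathbf b}\,t_l$, $\mathbf a\in\{0,1\}^l$, are continuous. Define
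$$\mathcal W=\Big\{\sum_{l,\mathbf a}c_{l,\mathbf a}w_{l,\mathbf a}:\ \sum_{l,\mathbf a}2^{\alpha l}|c_{l,\mathbf a}|\le1\Big\}.$$
Its elements are bounded by $2^{-\alpha}<K$. Keeping the levels $l\le J$ leaves fewer than $2^{J+1}$ terms and an error of at most $2^{-\alpha J}$. So $\mathcal W$ is admissible and $d_m(\mathcal W)=O(m^{-\alpha})$.

The $2^l$ functions of level $l$ are orthonormal for the uniform measure on the points $x_1=(i+\frac12)2^{-l}$, $0\le i<2^l$. Their mean squared distance to any space of dimension $2^{l-1}$ is therefore at least $1/2$. Hence $d_{2^{l-1}}(\mathcal W)\ge2^{-\alpha l-1/2}$, and $d_m(\mathcal W)\asymp m^{-\alpha}$.

Now fix $k\in\mathbb N$ and $f\in\mathcal W$. Discarding the levels $l>k/\alpha$ costs at most $2^{-k}$. For each remaining level put $j=\lceil k-\alpha l\rceil\ge0$ and $\eta=2K2^{-k-j}$. Round the coefficients $c_{l,\mathbf a}$ at random, independently and without bias, to adjacent multiples $\tilde c_{l,\mathbf a}$ of $\eta$. Each rounding error is at most $2K2^{-k}$, and the variances sum to at most
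$$\eta\sum_{\mathbf a}|c_{l,\mathbf a}|\le\eta\,2^{-\alpha l}\le(2K2^{-k})^2.$$
By Bernstein's inequality, for each $\mathbf b$ the bound
$$\Big|\sum_{\mathbf a}(\tilde c_{l,\mathbf a}-c_{l,\mathbf a})(-1)^{\mathbf a\cdot\mathbf b}\Big|\le8Kl\,2^{-k}$$
fails with probability at most $2e^{-3l}<2^{-l}$. Fix a rounding for which it holds for all $\mathbf b$.

Independently of $f$, choose an integer-valued step function $0\le T_l\le2^j$ with $|t_l-2^{-j}T_l|\le2^{-j}$. Then
$$\tilde f_l=2^{-j}T_l\sum_{\mathbf a}\tilde c_{l,\mathbf a}(-1)^{\mathbf a\cdot\mathbf b}$$
is within $(8Kl+1)2^{-k}$ of the level $l$ part of $f$. Thus $\|f-\sum_l\tilde f_l\|_\infty=O(k^22^{-k})$.

The function $\tilde f_l/(2K)$ is a combination, with integer coefficients, of the functions
$$2^{-k-2j}\,T_l\prod_{i=1}^l(1-2a_ib_i)=\sum_{S\subset\{i:\,a_i=1\}}(-1)^{|S|}\,2^{|S|-k-2j}\ T_l\prod_{i\in S}b_i .$$
All terms with $|S|\ge k+2j$ are integer-valued, and we put them into $\nu$. In Lemma 3 we thus need only the functions $T_l\prod_{i\in S}b_i$ with $S\subset\{1,\dots,l\}$ and $|S|\le3k-2\alpha l+1$. They are bounded by $2^k$. For any $z\in(0,1]$, their number at level $l$ is at most
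$$z^{-(3k-2\alpha l+1)}(1+z)^l\le z^{-1}2^{k\Gamma(z)},$$
where
$$\Gamma(z)=\max\Big\{3\log_2\frac1z,\ \log_2\frac1z+\frac{\log_2(1+z)}\alpha\Big\}.$$
Here we used that the left side is largest at $l=0$ or at $l=k/\alpha$. Taking the least $k$ for which the error bound is at most $\varepsilon/2$, we get from Lemma 3 that $\log Q(\mathcal W,\varepsilon)\le\varepsilon^{-\Gamma(z)+o(1)}$.

It remains to choose $z$. At $z=1$ the first term in $\Gamma$ vanishes. The second equals $1/\alpha$ and has derivative $(\frac1{2\alpha}-1)/\log2>0$. So $\Gamma(z)<1/\alpha$ for $z$ slightly below $1$. At $z=\alpha$ the second term is at most $\log_2(e/\alpha)<3\log_2(1/\alpha)$. So $\Gamma(z)<3\log_2(1/\alpha)$ for $z$ slightly above $\alpha$. The better of these two choices proves (b). $\square$

Smoothness classes allow no such saving, even below the threshold. We begin with the class of [B]. For $0<\beta\le1$ let $\mathcal H^\beta_d(F,K)$ consist of the functions with $\|f\|_\infty<K$ and $|f(\mathbf x)-f(\mathbf y)|\le F|\mathbf x-\mathbf y|_\infty^\beta$.

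**Theorem 3.** *As $\varepsilon\to0$,*
$$\log Q(\mathcal H^\beta_d(F,K),\varepsilon)=(1+o(1))\Big(\frac F{2\varepsilon}\Big)^{d/\beta}\log\frac1\varepsilon .$$

*Proof.* Put $\tau=1/\log(1/\varepsilon)$, $\delta=(1+\tau)\varepsilon$ and $m=\lfloor(F/(2\delta))^{1/\beta}\rfloor$. Any values in $[-\delta,\delta]$ on the grid $\{0,\frac1m,\dots,1\}^d$ satisfy the Hölder condition. By McShane's extension theorem and truncation at $\pm\delta$, they are the values of a function in the class. Lemma 2 gives
$$\log Q\ge(m+1)^d\log\frac{K\tau}{2(1+\tau)^2\varepsilon}-O\Big(\log\frac1\varepsilon\Big),$$
which is the required lower bound.

For the upper bound let $M=\lceil(F/(2(1-\tau)\varepsilon))^{1/\beta}\rceil$, $N=(M+1)^d$ and $B=\lceil2K/(\tau\varepsilon)\rceil$. Put $h=B^{-g_M}$. On the cell where $g_M=i+1$, a function of the class is within $(1-\tau)\varepsilon$ of a constant $y_i\in(-K,K)$. By (3) with $c_i=(y_i+K)/(2K)$, some $0\le q<B^N$ gives $|Z_q-y_i|\le\tau\varepsilon$ on this cell, simultaneously for all $i$. Hence $\log Q\le N\log B$. $\square$

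So the value of $\log Q$ in [B], Theorem 2, has the best possible order. Asymptotically it exceeds the optimum by the factor $4^{d/\beta}(1+2d/\beta)$.

For $1\le p\le\infty$ and $s>d/p$, let $\mathcal B^s_p$ denote any admissible class that is bounded in the Besov space $B^s_{p,\infty}([0,1]^d)$ and contains a ball of $B^s_{p,1}([0,1]^d)$ centred at $0$. This covers balls in Hölder, Sobolev and Besov spaces. Their entropy is of order $\varepsilon^{-d/s}$. Their widths are known from the work of Kashin [K] and its extensions (see [V] for both facts):
$$d_m(\mathcal B^s_p)\asymp m^{-\alpha},\qquad\alpha=\frac sd-\Big(\frac1p-\frac12\Big)_+.\tag{4}$$

**Corollary 1.** *With $\alpha$ as in (4), $\ \log Q(\mathcal B^s_p,\varepsilon)\asymp\varepsilon^{-1/\alpha}\log(1/\varepsilon)$.*

*Proof.* Theorem 1 gives the upper bound. It also gives the lower bound for $p\le2$, since then $\alpha>1/2$.

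For $p>2$ take a smooth function $\psi$ supported in $(0,1)^d$ and equal to $1$ at the centre. By interpolation between $L_p$ and a Sobolev space of integer order greater than $s$,
$$\Big\|\sum_{\mathbf i\in\{0,\dots,m-1\}^d}y_{\mathbf i}\,\psi(m\mathbf x-\mathbf i)\Big\|_{B^s_{p,1}}\le Cm^s\max_{\mathbf i}|y_{\mathbf i}|.$$
Thus Lemma 2 applies with $\delta=2\varepsilon$ and $N=m^d\asymp\varepsilon^{-d/s}$. $\square$

For $p<2$ the length of $q$ therefore exceeds the entropy by a power of $1/\varepsilon$.

The example from the introduction also follows from (4). The set $\mathcal R=\{\frac12(x-t)_+:t\in[0,1]\}$ is bounded in $B^2_{1,\infty}([0,1])$. By Taylor's formula, the $(m+2)$-nd width of a ball of $W^2_1$ is $O(d_m(\mathcal R))$. Hence $d_m(\mathcal R)\asymp m^{-3/2}$, and Theorem 1 gives $\log Q(\mathcal R,\varepsilon)\asymp\varepsilon^{-2/3}\log(1/\varepsilon)$.

**Application to nonparametric regression.** Suppose we observe $n$ iid pairs with $Y_i=f_0(\mathbf X_i)+\epsilon_i$, where $f_0\in\mathcal B^s_p$ and the $\epsilon_i$ are standard normal and independent of the design. Write $\|\cdot\|$ for the $L_2$ norm with respect to the law of $\mathbf X_1$, and put $R(\hat Z,f_0)=\mathbb E\|\hat Z-f_0\|^2$.

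In [B] the risk of least squares over $|q|\le Q$ is bounded by a multiple of $\varepsilon^2+n^{-1}\log Q$, where $\varepsilon$ is the uniform approximation error. By Corollary 1, the best rate that this bound can give with any activation is $(\log n/n)^{2\alpha/(2\alpha+1)}$. For $p<2$ this is, up to the logarithm, the rate of linear estimators, which is slower than the minimax rate $n^{-2s/(2s+d)}$ (see [DJ]).

The estimator itself can do better. Under a condition on the design that is not needed in [B], it requires neither a bound on $q$ nor knowledge of the smoothness.

**Theorem 4.** *Let $\mathbf X_1$ have a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$. There are an activation $\sigma$ and integers $M_n$, depending only on $d$, $K$ and $\kappa$, with the following property. If $\hat q$ minimizes $\sum_i(Y_i-Z_q(\mathbf X_i))^2$ over all $q\in\mathbb Z$, with $M=M_n$ in (1), then for every class $\mathcal B^s_p$*
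$$\sup_{f_0\in\mathcal B^s_p}R(Z_{\hat q},f_0)=O\Big(\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+d}}\Big).$$

*Proof.* The residues of $q$ will encode wavelet coefficients. Each nonzero residue will spoil the network on a thin slab, and this will act as a penalty. We may assume that $n$ is large. Put $m=\lfloor n/(A\log n)\rfloor$, where $A=A(K,\kappa)$ is chosen below.

Let $w_1,w_2,\dots$ be the orthonormal basis of $2$-periodic Meyer wavelets in $d$ variables, ordered by level. Then $\|w_i\|_\infty=O(i)$. The function $u=(f_0+K)/(2K)$ has a periodic extension whose coefficients at level $j$ have $\ell_p$ norm $O(2^{-j(s+d/2-d/p)})$ (see [M]). Keeping the $k$ largest coefficients gives an $L_2$ error $O(k^{-s/d})$, and dropping the indices above $m$ costs $O(m^{-\alpha})$ (see [D]). Thus there are $I\subset\{1,\dots,m\}$ with $|I|\le k$ and coefficients $a_i=O(1)$ such that
$$\Big\|u-\sum_{i\in I}a_iw_i\Big\|=O(k^{-s/d}+m^{-\alpha}).\tag{5}$$

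Choose integer-valued step functions $\psi_1,\dots,\psi_m$ with $|\psi_i-n^2w_i|\le1$, on a common grid of mesh $1/M'$ with $m\mid M'$. Choose distinct primes $P_1,\dots,P_m\in[n^5,2n^5]$. Put $P=\prod P_i$, $E_i=\{\frac{i-1}m\le x_1<\frac im\}$ and
$$h(\mathbf x)=\sum_{i=1}^m\frac{\psi_i(\mathbf x)+\lfloor M'Px_1\rfloor\,\mathbf 1_{E_i}(\mathbf x)}{P_i}.$$
This is a rational step function, so the activation described before Definition 1 realizes it for some $M_n$. The network $Z_q$ depends only on the residues of $q$ modulo the $P_i$. By the Chinese remainder theorem, these can be prescribed freely.

Let $q^*$ be congruent to $\lfloor P_ia_i/n^2\rfloor$ modulo $P_i$ for $i\in I$, and to $0$ for $i\notin I$. Outside $\bigcup_{i\in I}E_i$ we have $q^*h\equiv\sum_{i\in I}a_iw_i+O(1/n)$ modulo one. Since $u$ is bounded away from $0$ and $1$, we also have $|\phi(y)-u(\mathbf x)|\le C|y-u(\mathbf x)|$ for all real $y$. Take $k=\lceil m^{d/(2s+d)}\rceil$. As $\alpha\ge\min\{s/d,1/2\}>s/(2s+d)$, (5) gives
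$$\|Z_{q^*}-f_0\|^2=O\big(k^{-2s/d}+m^{-2\alpha}+n^{-2}+k/m\big)=O\big(m^{-\frac{2s}{2s+d}}\big).\tag{6}$$

Next let $\ell(q)$ be the number of $i$ with $P_i\nmid q$. For such $i$, consider a cube of the $1/M'$ grid inside $E_i$. On it, with respect to Lebesgue measure, $Z_q$ is uniformly distributed over $P_i$ points with spacing $2K/P_i$. Its variance is $K^2(1-P_i^{-2})/3\ge K^2/4$, while $f_0$ oscillates by at most $K/4$ on the cube. Hence
$$\|Z_q-f_0\|^2\ge\frac{K^2\ell(q)}{16\kappa m}.\tag{7}$$

We finish with the standard argument for complexity regularization [Ba]. Let $D_q=Z_q-f_0$ and
$$\Delta_q=\sum_{i=1}^n\big(D_q(\mathbf X_i)^2-2\epsilon_iD_q(\mathbf X_i)\big),$$
so that $\hat q$ minimizes $\Delta_q$. As $|D_q|\le2K$, there is $c=c(K)>0$ with
$$\mathbb Ee^{-\Delta_q/4}=\big(\mathbb Ee^{-D_q(\mathbf X_1)^2/8}\big)^n\le e^{-2cn\|D_q\|^2}.$$
Choose $A=96\kappa/(cK^2)$. Then (7) gives
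$$\mathbb E\sum_{q\bmod P}e^{cn\|D_q\|^2-\Delta_q/4}\le\sum_{q\bmod P}n^{-6\ell(q)}\le\Big(1+\frac2n\Big)^m\le e^2.$$
Keep only the term $q=\hat q$ and apply Jensen's inequality. Since $\Delta_{\hat q}\le\Delta_{q^*}$, we get
$$cn\,R(Z_{\hat q},f_0)\le2+\tfrac14\mathbb E\Delta_{q^*}=2+\tfrac n4\|D_{q^*}\|^2.$$
Together with (6), this proves the theorem. $\square$

**References**

[B] A. Beknazaryan, Neural networks with superexpressive activations and integer weights, arXiv:2105.09917.

[Ba] A. R. Barron, Complexity regularization with application to artificial neural networks, in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[BHLR] A. Bhrushundi, K. Hosseini, S. Lovett, S. Rao, Torus polynomials: an algebraic approach to ACC lower bounds, ITCS 2019.

[BP] E. Bombieri, J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.* 59 (1989).

[CWW] Z. Cheng, L.-L. Wang, Z. Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628.

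[D] R. A. DeVore, Nonlinear approximation, *Acta Numerica* 7 (1998).

[DJ] D. L. Donoho, I. M. Johnstone, Minimax estimation via wavelet shrinkage, *Ann. Statist.* 26 (1998).

[FLWW] F.-L. Fan, Z.-Y. Li, C.-Y. Wang, J.-J. Wang, On explicit super-expressive approximation for neural networks, arXiv:2607.06781.

[K] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR Izv.* 11 (1977).

[LSYZ] B. Li, Z. Shen, H. Yang, S. Zhang, Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression, arXiv:2609.25710.

[M] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[OM] S. Osaki, R. Mori, Low-degree torus approximations of the AND function and $\mathsf{ACC}^0$ circuits, arXiv:2611.32163.

[SYZ] Z. Shen, H. Yang, S. Zhang, Neural network approximation: three hidden layers are enough, *Neural Networks* 141 (2021).

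[V] J. Vybíral, Widths of embeddings in function spaces, *J. Complexity* 24 (2008).

[Y] D. Yarotsky, Elementary superexpressive activations, ICML 2021, arXiv:2102.10911.
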